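\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Spec}{Spec}

\title{The price of a missing layer: An exact exchange law between depth and granularity in Mixture of Experts}
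\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) network can spend its active parameters on more MoE layers (depth) or on more active experts per layer (granularity). We determine how these two resources trade against each other. Simulating a network of depth $L$ and granularity $k$ with $A$ active parameters, routers included, by one of depth $L'$ and granularity $k'$ takes $A^{2g/(g+1)}$ active parameters in the worst case, up to logarithmic factors, where $g=\lceil k/(k'\lfloor L'/L\rfloor)\rceil$. Below this budget the simulation is essentially no better than the zero function. In particular, removing one MoE layer can square the cost, at every depth, and extra granularity does not compensate. Removing one active expert per layer can double the depth needed to keep the cost unchanged.
\end{abstract}

\section{Introduction}

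Sparse Mixture-of-Experts (MoE) layers \cite{shazeer} let a network store many more parameters than it reads on any one token. The number of experts that a layer selects is its \emph{granularity}. Experiments favor high granularity \cite{krajewski,dai}, and Boix-Adsera and Rigollet \cite{BR} gave a theoretical reason: a single layer that selects $k$ of $m$ experts cannot in general be approximated, at equal active size, by a single layer with far fewer than $\binom mk$ possible selections.

The networks used in practice are deep, and depth is a second source of combinations. A stack of $k$ top-1 layers has about as many routing configurations as one top-$k$ layer. If the number of configurations governed expressivity, then depth $L$ and granularity $k$ would matter only through the product $Lk$. One could remove layers to reduce latency, or activate fewer experts to reduce communication, and pay proportionally in the other resource. This leads to our question:
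\begin{center}
\textit{At what rate can depth and granularity be exchanged for each other?}
\end{center}

\paragraph{Our contribution} We answer this question for all fixed depths and granularities. The \emph{depth} of a network is its number of MoE layers, and dense layers may be placed between them. Its \emph{cost} is the number of weights that it reads on one input, routers included. For a teacher of depth $L$ and granularity $k$, and a student of depth $L'$ and granularity $k'$, put
\begin{equation}\label{eq:g}
t=k'\Big\lfloor \frac{L'}{L}\Big\rfloor,\qquad g=\Big\lceil \frac kt\Big\rceil,\qquad \gamma=\frac{2g}{g+1}.
\end{equation}
When $L'<L$, we have $t=0$, and we set $g=\infty$, $1/g=0$ and $\gamma=2$.

\begin{informaltheorem}[Exchange law]
Up to logarithmic factors, the worst-case cost of simulating a teacher of cost $A$ is $A^\gamma$. With this budget, every teacher can be approximated arbitrarily well. With a smaller one, there is a teacher $f$ such that every student $f'$ has
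\[
\E\,(f(x)-f'(x))^2\ge 0.99\,\E f(x)^2 .
\]
\end{informaltheorem}

The formal statement is Theorem~\ref{thm:main}. It concerns ReLU networks with arbitrary real weights, and is tight up to logarithms when the total number of layers is polylogarithmic. Table~\ref{tab} shows the exponents for $k=8$. We highlight three conclusions.
\begin{enumerate}
\item \emph{Granularity cannot replace depth.} For every $L$, some top-1 network of depth $L$ has its cost squared when one MoE layer is removed. The student is then no cheaper than a dense network. With finite-precision weights, this persists when the student's granularity is unbounded (Theorem~\ref{thm:depth}).
\item \emph{Depth replaces granularity, but only in whole multiples.} We have $\gamma=1$ exactly when $L'\ge L\lceil k/k'\rceil$. So a top-7 student of a top-8 teacher needs $2L$ layers, although $8L/7$ layers would match the number of configurations.
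\item \emph{The law is not specific to linear routers.} For any finite-precision architecture, the active size times the $g$-th root of the number of experts must be about the teacher's total size (Theorem~\ref{thm:programs}). At equal active size, about $m^g$ experts are needed. For a single layer the exponent is therefore $\lceil k/k'\rceil$, where counting configurations gives $k/k'$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\textbf{Student depth} & $k'=1$ & $k'=2$ & $k'=4$ & $k'=7$ & $k'\ge 8$\\ \hline
$L'<L$ & 2 & 2 & 2 & 2 & 2\\
$L\le L'<2L$ & 16/9 & 8/5 & 4/3 & 4/3 & 1\\
$2L\le L'<3L$ & 8/5 & 4/3 & 1 & 1 & 1\\
$3L\le L'<4L$ & 3/2 & 4/3 & 1 & 1 & 1\\
$4L\le L'<8L$ & 4/3 & 1 & 1 & 1 & 1\\
$8L\le L'$ & 1 & 1 & 1 & 1 & 1
\end{tabular}
\caption{The optimal cost exponent $\gamma$ for simulating a top-8 network of depth $L$.}\label{tab}
\end{table}

\paragraph{Proof ingredients} The simulation spreads each teacher layer over $\lfloor L'/L\rfloor$ student layers and merges the experts $g$ at a time. The main work is to show that nothing better is possible, although a student may copy, mix and re-encode the teacher's weights in any way.

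Each layer of our teacher looks up $k$ random matrices and uses them to hash the input into the next $k$ addresses. A Fourier argument shows that the next addresses look uniform to a student that misses even one of these matrices. So the student cannot start on a layer until it has finished the previous one. This explains the floor in \eqref{eq:g}.

The ceiling comes from a combinatorial lemma: to retrieve $k$ arbitrary table entries with $t$ probes, one needs about as many memory cells as are needed to store all $\lceil k/t\rceil$-tuples of entries. We prove it by alternating between sampling cells and merging probes, while tracking an integer potential.

\subsection{Discussion and related work}

The closest work is \cite{BR}. Its separation compares one layer with one layer when $\binom{m'}{k'}<c\binom mk^{0.99}$, and gives a small constant error. For ReLU experts it assumes that the active width is less than the input dimension. Our bounds cover deep networks and wide experts, give error $1-o(1)$, and are matched by simulations. One convention differs: \cite{BR} does not charge for router weights, and we do. Thus our theorems do not formally contain theirs.

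Jelassi et al.\ \cite{jelassi}, who also charge for the router, prove a width lower bound and a memorization advantage for one-layer MoE transformers. Su et al.\ \cite{su} count the linear regions created by top-$k$ routing. Wang and E \cite{wangE} construct deep MoEs for functions with exponentially many pieces. Chain-of-Experts \cite{coe} and DAG-MoE \cite{dag} add sequential structure within a layer, and \cite{dag} proves that its aggregation rule is more expressive than summation. We know of no earlier result separating depth $L$ from depth $L-1$ for sparse MoE networks at every $L$, or identifying the rate of exchange with granularity.

Depth separations for dense networks go back to \cite{eldan,telgarsky}, and extending them to larger constant depths meets complexity-theoretic barriers \cite{vardi}. Our argument uses a different resource: which weights a network can read, and when. We view an MoE as a data structure in the cell-probe model \cite{yao}. The teacher is a variant of pointer chasing \cite{NW,MNSW}, which has also been used to study sequence models \cite{SHT}. Its hash is the inner-product extractor of \cite{CG}. Our combinatorial lemma combines cell sampling \cite{siegel,PTW} with a dichotomy between spread families and families with small covers, as in the work on sunflowers \cite{ALWZ}. The merging induction, which yields the ceiling, is new as far as we know.

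\section{Notation and preliminaries}

\paragraph{Notation} Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We write $\sigma(u)=\max(u,0)$ and $\clip(u)=\sigma(u+1)-\sigma(u-1)-1$. Hamming distance is denoted by $\dist$. For a fixed bit string $u$, the map $v\mapsto\dist(u,v)$ is affine on bit strings. The input distribution $\mu$ is $N(0,I_d/d)$, or uniform on the unit ball, or uniform on $\{\pm1\}^d$. In each case the sign vector $z(x)=(1[x_j>0])_{j\in[d]}$ is uniform on $\{0,1\}^d$, which we identify with $\F_2^d$.

\paragraph{Deep Mixture of Experts architecture} A \emph{network} maintains a list of real features, initially $x_1,\dots,x_d$. Each layer appends features, and the output is the last feature. There are two kinds of layer.
\begin{itemize}
\item In a \emph{dense layer}, each new feature is an affine function of some earlier features, or $\sigma$ of such a function. An affine function of $j$ features has $j+1$ weights.
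\item An \emph{MoE layer} with $m$ experts and granularity $k$ reads two subvectors $u,v$ of the earlier features. Its router computes $m$ affine scores of $u$ and selects the set $S$ of the $k$ highest, with ties going to the smaller index. The layer appends the vector
\[
\sum_{j\in S}C_j\,\sigma(B_jv+b_j).
\]
The experts $(B_j,b_j,C_j)$ of a layer all have the same shape.
\end{itemize}
The \emph{depth} is the number of MoE layers, and the \emph{height} is the number of all layers. The granularity of a network is the largest granularity of its layers. The \emph{cost} counts all weights of the dense layers and routers, and the weights of the selected experts. Residual connections and shared experts are special cases of dense layers.

\paragraph{Other architectures} To cover other activations, softmax gating, normalization, or cheaper routers such as product keys \cite{lample,he}, we use a model in which computation is free.

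\begin{definition}
A \emph{routed program} of depth $L'$ and granularity $k'$, with $m'$ experts per layer, has as parameters a shared string of $b_0$ bits and a string of $b_j$ bits for each expert of layer $j\in[L']$. Layer $j$ selects between 1 and $k_j\le k'$ experts. Its selection is a fixed measurable function of $x$, the shared string, and the names and strings of the experts selected in earlier layers. The output is a fixed measurable function of the same data after layer $L'$. The program \emph{reads $B$ bits} if $b_0+\sum_jk_jb_j\le B$.
\end{definition}

\section{Exchanging depth and granularity in MoE networks}

Throughout, $t$, $g$ and $\gamma$ are as in \eqref{eq:g}.

\begin{theorem}[Exchange law]\label{thm:main}
Fix integers $L,k,k'\ge1$ and $L'\ge0$, and $\epsilon\in(0,1)$. There are $C,c>0$, depending only on these, such that the following holds for all $A\ge C$.
\begin{enumerate}
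\item[(a)] Let $f$ be a network of depth at most $L$, granularity at most $k$, cost at most $A$ and height $H$, with $|f|\le1$. For every $\delta>0$ there is a network $f'$ of depth at most $L'$, granularity at most $k'$, cost at most $CA^\gamma\log A$ and height at most $H+C\log A$, such that $\E_\mu(f-f')^2\le\delta$.
\item[(b)] There are a dimension $d\le A$ and a network $f$ of depth $L$, granularity $k$, cost at most $A$ and height at most $C$, with $|f|\le1$, such that
\[
\E_\mu(f-f')^2\ge1-\epsilon
\]
for every network $f'$ of depth at most $L'$ and granularity at most $k'$ whose cost times height is at most $cA^\gamma/(\log A)^4$.
\end{enumerate}
\end{theorem}

For comparison, the zero function has error at most 1 in (b). We first prove (a). We then construct the teacher, and explain the lower bound for $L'<L$ before turning to the general case.

\subsection{Simulation by merging experts}\label{sec:sim}

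\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We replace each MoE layer of $f$ by dense layers and at most $q=\lfloor L'/L\rfloor$ MoE layers. The construction depends on a large number $\Gamma$. For each fixed input, it will be exact once $\Gamma$ is large enough. Consider a layer with $m\le A$ experts and granularity $k_0\le k$. Divide its experts into $\lceil m/s\rceil$ blocks of size at most $s$, so that each expert is named by a block and a position in that block.

\emph{Finding the selected experts.} Compute the router scores with a dense layer and subtract $j/\Gamma$ from the $j$-th, obtaining $\zeta_j$. For large $\Gamma$, these numbers are in the router's order and differ by at least $1/\Gamma$. Compute $\zeta_*=\max_j\zeta_j$ by a binary tree of ReLU units. Then $\iota_j=\sigma(1-\Gamma(\zeta_*-\zeta_j))$ is the indicator of the best expert, and the bits of its block and position are linear in $\iota$. Replace $\zeta_j$ by $\zeta_j-\Gamma\iota_j$ and repeat. After $k_0$ rounds we have $k_0$ \emph{slots}, each holding the name of one selected expert. This takes cost $O(A\log A)$ and height $O(\log A)$.

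\emph{Evaluating them.} Suppose that $q\ge1$. Since $k\le gqk'$, we can split the slots into at most $qk'$ bundles of size at most $g$, and give at most $k'$ bundles to each new MoE layer. The granularity of a new layer is its number of bundles.

Create one new expert for each bundle and each assignment of blocks to the slots of that bundle. Its score is minus the Hamming distance between the assigned blocks and the actual ones. In each bundle one expert has score 0 and all others have score at most $-1$, so the router selects the right expert of every bundle.

For each of its slots, the new expert contains the neurons of all old experts in the assigned block. From the preactivation of each such neuron, subtract $\Gamma$ times the Hamming distance between its position and the position held in the slot. For large $\Gamma$, only the neurons of the selected old experts survive. Pad the new experts with zeros to a common shape, and add the outputs of the new layers.

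\emph{Cost.} A new expert has $O(sA\log A)$ weights, and a new router has $O(\lceil m/s\rceil^g\log A)$. For $s=\lceil A^{(g-1)/(g+1)}\rceil$, both are $O(A^\gamma\log A)$. If $q=0$, take $s=m$ and a single bundle. There is then only one new expert, which we implement by two dense layers of cost $O(A^2\log A)$.

Finally, clip the output. By induction over the layers, for each $x$ we have $f'(x)=f(x)$ for all large $\Gamma$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Separation for a missing layer}\label{sec:teacher}

Let $d=kD$, and split the sign vector as $z=(z^1,\dots,z^k)$ with $z^i\in\F_2^D$. Let $M$ and $R$ be powers of two with $n=MR\ge2$. Put $r=k\log n$, and assume that $r\le d$. An \emph{address} is a vector $a=(a^1,\dots,a^k)\in\F_2^r$ made of $k$ \emph{entries} $a^i\in\F_2^{\log n}$. The teacher is specified by \emph{tables} of matrices
\[
W_{\ell,i}[e]\in\F_2^{r\times D},\qquad \ell\in[L],\quad i\in[k],\quad e\in\F_2^{\log n}.
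\]
Let $a_1(x)$ be the first $r$ bits of $z(x)$, and define
\begin{equation}\label{eq:teacher}
a_{\ell+1}=\sum_{i=1}^kW_{\ell,i}[a_\ell^i]\,z^i\pmod 2,\qquad F(x)=(-1)^{\text{first bit of }a_{L+1}(x)} .
\end{equation}

\begin{lemma}[Lookup network]\label{lem:teacher}
For any tables there is a network $f$ with $|f|\le1$ and $\mu(f\ne F)\le1/d$. It has depth $L$, granularity $k$, and $m=kM$ experts per layer, each with $w=Rr$ neurons. Its height is $O(L)$ and its cost is $O(L(kwd+mr))$, with universal constants. Its weights are integers of absolute value $O(d^3)$.
\end{lemma}
\begin{proof}
The expression $\sigma(d^3x_j)-\sigma(d^3x_j-1)$ equals $z_j$ unless $0<x_j<d^{-3}$. For the Gaussian and the ball, $x_j$ has density at most $\sqrt d$. So in all three cases we obtain $z$ with probability at least $1-1/d$.

Write $a_\ell^i=(u^i,v^i)$, where $u^i$ has $\log M$ bits and $v^i$ has $\log R$ bits. Layer $\ell$ has an expert for each pair $(i,u)$, with score $-\dist(u,u^i)$. The top $k$ experts are exactly the pairs $(i,u^i)$. For each $v$ and each $j\in[r]$, expert $(i,u)$ has the neuron
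\[
\sigma\big(\langle\text{row $j$ of }W_{\ell,i}[(u,v)],\,z^i\rangle-D\dist(v,v^i)\big),
\]
with the inner product taken over the integers, and adds it to output coordinate $j$. Neurons with $v\neq v^i$ vanish. So the layer outputs a vector in $\{0,\dots,d\}^r$ that is congruent to $a_{\ell+1}$ modulo 2. Dense layers reduce each coordinate by the identity
\[
\omega\bmod2=\sigma(\omega)+2\sum_{j=1}^{d-1}(-1)^j\sigma(\omega-j),\qquad \omega\in\{0,\dots,d\}.
\]
The output is $\clip(1-2\beta)$, where $\beta$ is the computed first bit of $a_{L+1}$. In each layer the router costs $O(mr)$, the selected experts cost $O(kwd)$, and the reduction costs $O(rd)$.
\end{proof}

We call $f$ a \emph{lookup network}. With random tables, it gives a depth hierarchy in which the student's granularity, height and number of experts are unrestricted.

\begin{theorem}[Depth hierarchy; any granularity]\label{thm:depth}
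There are universal constants $C,c>0$ such that the following holds. Let $L,p\ge1$ and $\epsilon\in(0,1)$, and let $d\ge2$ be a power of two with $d\ge CL\log(d)/\epsilon$. Fix a set $Q\subset\R$ of at most $2^p$ weight values. There is a network $f$ of depth $L$, granularity 1 and cost at most $CLd\log d$, with $|f|\le1$, that has the following property. If $f'$ has depth less than $L$, weights in $Q$, at least $d$ weights per expert, and cost at most
\[
\frac{c\,\epsilon\,d^2}{L(p+\log d)},
\]
then $\E_\mu(f-f')^2\ge1-\epsilon$.
\end{theorem}

The condition on expert size holds whenever each expert has a neuron that reads a $d$-dimensional embedding.

\begin{proof}[Proof sketch]
The student's first routing decision depends only on shared weights. These are too few to describe more than a small fraction of the teacher's first table. So the decision is nearly independent of the address $a_2$. The experts that it selects can describe only a small fraction of the second table, and $a_2$ is unlikely to lie in that fraction. So the second decision is nearly independent of $a_3$, and so on. After $L-1$ layers the student's output plays the role of an $L$-th decision, and it is nearly independent of $a_{L+1}$. The full proof is in Appendices~\ref{app:general} and~\ref{app:deduce}.
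\end{proof}

\subsection{Separation for all depths and granularities}

If $L'\ge L$, the student has time to fetch experts after it has learned an address. We need to know whether $t$ experts can supply all $k$ matrices at that address. In the next lemma, $\Omega$ stands for the set of student experts, and $K_i(U)$ for the entries of table $i$ that can be decoded from the experts in $U$. Nothing is assumed about how they are encoded.

\begin{lemma}[Retrieving $k$ entries with $t$ probes]\label{lem:lookup}
Let $k,t,g,s\ge1$ be integers with $k>t(g-1)$, and let $1\le|\Omega|\le s^g$. Let $K_1,\dots,K_k$ be inclusion-preserving maps from subsets of $\Omega$ to subsets of $[n]$, such that
\[
|K_i(U)|\le\theta n(|U|+1)\qquad\text{for all $i$ and $U$.}
\]
Call $(e_1,\dots,e_k)\in[n]^k$ \emph{served} if some $U$ with $|U|\le t$ has $e_i\in K_i(U)$ for all $i$. Then the fraction of served tuples is at most $2^{tk}(ts+1)\theta$.
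\end{lemma}

The proof is in Appendix~\ref{app:lookup}. For $t=0$ the same bound holds trivially, for any $\Omega$, since a served tuple has $e_1\in K_1(\emptyset)$.

By the lemma, a student below the budget must spend more than $\lfloor L'/L\rfloor$ layers on each teacher layer, and so it runs out of layers. This gives Theorem~\ref{thm:main}(b). It also gives the following trade-off, in which the number of experts is not tied to the cost.

\begin{theorem}[Active size versus number of experts; any architecture]\label{thm:programs}
Fix $L,k,L',k',\epsilon$ as in Theorem~\ref{thm:main}. There are $C,c>0$ such that the following holds. Consider the lookup networks with $m$ experts of width $w$ in dimension $d$. Fix a routed program of depth $L'$ and granularity $k'$, with $m'$ experts per layer, that reads $B\ge d$ bits. Suppose that $d\ge C\log(mwm')$ and
\[
B\,(m')^{1/g}\le\frac{c\,mwd}{\log(mw)} .
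\]
Then, for all but a $1/d$ fraction of the tables, every setting $f'$ of the program's parameters has $\E_\mu(f-f')^2\ge1-\epsilon$.
\end{theorem}

\begin{remark}[Tightness]
Let $g<\infty$, and let $s\le M$ be a power of two. The merging scheme of Section~\ref{sec:sim} gives a program that computes $F$, reads $B=O(swd)$ bits, and has $m'=O((m/s)^g)$ experts per layer. It routes directly on the address bits, so it needs no router weights. Thus $B(m')^{1/g}=O(mwd)$ along the whole curve. For $g=\infty$, put all the tables in the shared string. Theorem~\ref{thm:programs} is therefore tight up to the factor $\log(mw)$.
\end{remark}

\section{Limitations and future directions}

Our results are about worst-case expressivity. The lookup network is built from parities, and we make no claim that it can be learned efficiently or that trained models resemble it. It would be interesting to find the exchange law for deep MoEs with Gaussian weights, where a missing expert hides only part of the next routing decision.

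The exponents are asymptotic, and the constant $2^{tk}$ in Lemma~\ref{lem:lookup} is large at practical granularities. We do not know whether it can be made polynomial. Our simulation uses equal gating weights and $O(\log A)$ extra dense layers, so the upper bound remains open for students that may not add dense layers.

Finally, all our lower bounds charge for the weights that routers read. A router with uncharged weights is itself a large memory, and our method does not say what it can do in a deep network.

\appendix

\section{Proof of the retrieval bound, Lemma~\ref{lem:lookup}}\label{app:lookup}

We prove a more general statement, in which a probe selects a set of cells from a given family. Put $\delta=(ts+1)\theta$.

\begin{claim}
Let $\cO_1,\dots,\cO_p$ be families of subsets of $\Omega$. Suppose that the members of $\cO_j$ have at most $t_j$ elements, where $t_j\ge1$ and $\sum_jt_j\le t$. Suppose also that $|\cO_j|\le s^{\alpha_j+1}$, for integers $\alpha_j\ge0$ with $\sum_j\alpha_j<\lambda$. Let $K_1,\dots,K_\lambda$ be any maps as in the lemma. Then at most a $2^{t\lambda}\delta$ fraction of the tuples $e\in[n]^\lambda$ admit an $o\in\prod_j\cO_j$ with $e_i\in K_i(o_1\cup\dots\cup o_p)$ for all $i$.
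\end{claim}

The lemma is the case where $\lambda=k$, $p=t$, each $\cO_j$ consists of all singletons, and $\alpha_j=g-1$.

\begin{proof}
We use induction on $\lambda$. For $J\subseteq[p]$, write $\alpha_J=\sum_{j\in J}\alpha_j$ and $\kappa_J=s^{\alpha_J}$. Fix $e_1$, and let
\[
\cT=\Big\{o\in\prod_j\cO_j: e_1\in K_1(o_1\cup\dots\cup o_p)\Big\}.
\]
Choose a maximal $\cT'\subseteq\cT$ subject to the following condition: for every nonempty $J$, each partial tuple in $\prod_{j\in J}\cO_j$ has at most $\kappa_{J^c}$ extensions in $\cT'$. Call $e_1$ \emph{heavy} if $|\cT'|\ge\kappa_{[p]}$, and \emph{light} otherwise.

\emph{Few entries are heavy.} Independently for each $j$ and each member of $\cO_j$, sample that member with probability $s^{-\alpha_j}$. Let $U$ be the union of the sampled sets. Then $\E|U|\le\sum_jt_js\le ts$, so $\E|K_1(U)|\le\delta n$.

Let $e_1$ be heavy, and let $X$ count the tuples in $\cT'$ whose coordinates are all sampled. Then $\E X=|\cT'|/\kappa_{[p]}\ge1$. Two tuples that agree exactly on $J$ are both sampled with probability $1/(\kappa_{[p]}\kappa_{J^c})$. For nonempty $J$ there are at most $|\cT'|\kappa_{J^c}$ such ordered pairs. Hence
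\[
\E X^2\le(\E X)^2+(2^p-1)\E X\le2^t(\E X)^2 .
\]
By Cauchy--Schwarz and monotonicity, $\P[e_1\in K_1(U)]\ge\P[X>0]\ge2^{-t}$. The law of $U$ does not depend on $e_1$, so at most a $2^t\delta$ fraction of the entries are heavy.

\emph{A light entry lowers the potential.} Let $e_1$ be light. For nonempty $J$, let $G_J$ be the set of partial tuples on $J$ with exactly $\kappa_{J^c}$ extensions in $\cT'$. Then
\[
|G_J|\le|\cT'|/\kappa_{J^c}<\kappa_J=s^{\alpha_J}.
\]
Every $o\in\cT$ restricts to a member of some $G_J$. For $o\in\cT'$ we can take $J=[p]$, and for $o\notin\cT'$ this follows from maximality. If $\alpha_J=0$, then $G_J$ is empty. When $\lambda=1$ this applies to every $J$, so $\cT$ is empty and the base case follows.

Now let $\lambda\ge2$, and fix $J$ with $\alpha_J\ge1$. Replace the families $\cO_j$, $j\in J$, by the single family
\[
\cO_*=\Big\{\bigcup_{j\in J}o_j:(o_j)_{j\in J}\in G_J\Big\},\qquad t_*=\sum_{j\in J}t_j,\qquad\alpha_*=\alpha_J-1 .
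\]
We have $|\cO_*|\le s^{\alpha_*+1}$, and the sum of the exponents has dropped by one. The induction hypothesis therefore applies to $K_2,\dots,K_\lambda$. It shows that the tuples $o$ with restriction in $G_J$ serve at most a $2^{t(\lambda-1)}\delta$ fraction of $(e_2,\dots,e_\lambda)$. Summing over $J$ and adding the heavy entries gives
\[
2^t\delta+(2^t-1)2^{t(\lambda-1)}\delta\le2^{t\lambda}\delta .\qedhere
\]
\end{proof}

\section{A lower bound for general routed models}\label{app:general}

All three lower bounds follow from one statement, Theorem~\ref{thm:general}. We proceed in three steps:
\begin{enumerate}
\item we isolate the property of students that the proof uses (Appendix~\ref{app:rate});
\item we show that few experts expose few table entries (Appendix~\ref{app:expose});
\item we show by induction that the student stays behind the teacher (Appendix~\ref{app:induct}).
\end{enumerate}

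\subsection{Paths, regions and description rate}\label{app:rate}

Fix the teacher's parameters as in Section~\ref{sec:teacher}, and fix $L',k',m'$. A \emph{routed model} is a measurable function $f':\R^d\to\R$, together with measurable maps $c_1,\dots,c_{L'}$ from $\R^d$ to the nonempty subsets of $[m']$ of size at most $k'$. For a network or program, $c_j(x)$ is the set selected by the $j$-th MoE layer. If there are fewer than $L'$ such layers, the remaining maps equal $\{1\}$. We treat the rounded output as one more decision,
\[
c_{L'+1}(x)=\lfloor d\clip(f'(x))\rfloor/d ,
\]
which has $2d+1$ possible values.

A \emph{path} is a sequence $y=(y_1,\dots,y_j)$ of length $|y|=j\in\{0,\dots,L'+1\}$, with $y_i$ in the codomain of $c_i$. Its \emph{region} is $V_y=\{x:c_i(x)=y_i\text{ for all }i\le j\}$. The set of \emph{experts} is $\Omega=[L']\times[m']$. For $U\subseteq\Omega$, let $Y(y,U)$ be the set of paths $y'$ that extend or equal $y$ and satisfy
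\[
\{i\}\times y'_i\subseteq U\qquad\text{whenever }|y|<i<|y'| .
\]
The last step of $y'$ is unconstrained, because a decision is made before the experts that it selects are read. Put
\[
P=(L'+2)(2d+1)(m')^{k'L'}\,2^{rL},\qquad\tau=P^{-3}.
\]
There are at most $2^{-rL}P$ paths. Also $n\le2^r\le P$, $|\Omega|\le P$, $kL\le2^{rL}$ and $4dL\le P$.

\begin{definition}\label{def:rate}
A class $\cG$ of routed models has \emph{description rate} $B$ if, for every $y$ and $U$, there is a list of at most $2^{B(|U|+1)}$ families of measurable sets $(\tilde V_{y'})_{y'\in Y(y,U)}$ with the following property. For each model in $\cG$, some family in the list satisfies $\mu(V_{y'}\triangle\tilde V_{y'})\le\tau$ for all $y'\in Y(y,U)$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\cG$ have description rate $B$, and suppose that $D\ge18\log P$. Put
\[
\theta=\frac{2B+D}{nD},\qquad\rho=2^{tk}\big(t\lceil(L'm')^{1/g}\rceil+1\big)\theta ,
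\]
where $\rho=\theta$ if $t=0$. For all but a $1/d$ fraction of the tables, the lookup network $f$ satisfies
\[
\E_\mu(f-f')^2\ge1-4L\rho-7/d\qquad\text{for all }f'\in\cG .
\]
\end{theorem}

\subsection{Few experts expose few entries}\label{app:expose}

For a measurable $V\subseteq\R^d$ and $\xi=(\xi^1,\dots,\xi^k)\in(\F_2^D)^k$, let
\[
\widehat V(\xi)=\E_\mu\big[1_V(x)(-1)^{\xi\cdot z(x)}\big],\qquad\Spec_\tau(V)=\{\xi:|\widehat V(\xi)|\ge\tau\}.
\]
Since $z$ is uniform, the characters are orthonormal. Bessel's inequality gives $|\Spec_\tau(V)|\le\tau^{-2}$.

For a \emph{history} $h\in(\F_2^r)^\ell$, let $T_h=\{x:(a_1(x),\dots,a_\ell(x))=h\}$. This set depends only on the tables of the layers before $\ell$. Given a model, define the set $K^y_{\ell,i}(U)$ of \emph{exposed} entries as follows. An entry $e$ belongs to it if there are $\eta\in\F_2^r\setminus\{0\}$, $y'\in Y(y,U)$, $h\in(\F_2^r)^\ell$ and $\xi\in\Spec_{2\tau}(V_{y'}\cap T_h)$ such that
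\[
\xi^i=W_{\ell,i}[e]^\top\eta .
\]
The map $U\mapsto K^y_{\ell,i}(U)$ preserves inclusion.

\begin{lemma}\label{lem:expose}
Under the hypotheses of Theorem~\ref{thm:general}, uniformly random tables have the following property with probability at least $1-1/d$. For every model in $\cG$ and all $\ell,i,y,U$,
\[
|K^y_{\ell,i}(U)|\le\theta n(|U|+1).
\]
\end{lemma}
\begin{proof}
Fix $\ell,i,y,U$ and one family $(\tilde V_{y'})$ from the list of Definition~\ref{def:rate}. The list does not depend on the tables. Condition on the tables of the layers before $\ell$, and let
\[
\Xi=\big\{\xi^i:\ \xi\in\Spec_\tau(\tilde V_{y'}\cap T_h),\ y'\in Y(y,U),\ h\in(\F_2^r)^\ell\big\}.
\]
This set is now fixed. There are at most $P$ pairs $(y',h)$, so $|\Xi|\le P\tau^{-2}=P^7$.

Say that $e$ is \emph{hit} if $W_{\ell,i}[e]^\top\eta\in\Xi$ for some $\eta\ne0$. For each such $\eta$ this vector is uniform on $\F_2^D$. So the entries are hit independently, each with probability at most $P^82^{-D}$. For any $v>0$, the probability of more than $v$ hits is thus at most
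\[
(nP^82^{-D})^{\lfloor v\rfloor+1}\le2^{-vD/2}.
\]
Write $u=|U|$ and take $v=\theta n(u+1)=(2B+D)(u+1)/D$. The bound is then at most $(2^{-B}P^{-9})^{u+1}$.

There are at most $P$ triples $(\ell,i,y)$, at most $P^u$ sets $U$ of size $u$, and at most $2^{B(u+1)}$ families for each. The total failure probability is at most $\sum_{u\ge0}P^{-8(u+1)}\le1/d$.

Finally, take any model in $\cG$ and the family that approximates it. We have $\Spec_{2\tau}(V_{y'}\cap T_h)\subseteq\Spec_\tau(\tilde V_{y'}\cap T_h)$, so every exposed entry is hit.
\end{proof}

\subsection{The student stays behind the teacher}\label{app:induct}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix tables as in Lemma~\ref{lem:expose} and a model in $\cG$. From now on the only randomness is $x\sim\mu$. Let $q=\lfloor L'/L\rfloor$. For $0\le\ell\le L$, put
\[
j_\ell=\min\{\ell(q+1),\,L'+1\},\qquad Z_\ell=(c_1,\dots,c_{j_\ell};\,a_1,\dots,a_\ell).
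\]
Note that $j_L=L'+1$. Let $\Delta_\ell$ be the total variation distance between $(Z_\ell,a_{\ell+1})$ and $(Z_\ell,a_*)$, where $a_*$ is an independent uniform address. As $Z_0$ is empty and $a_1$ is uniform, $\Delta_0=0$. We claim that
\begin{equation}\label{eq:rec}
\Delta_\ell\le\Delta_{\ell-1}+\rho+1/P\qquad\text{for }\ell\in[L].
\end{equation}

Each value $(y',h)$ of $Z_\ell$ corresponds to the set $V=V_{y'}\cap T_h$. There are at most $P$ values, and
\begin{equation}\label{eq:tv}
\Delta_\ell=\sum_{(y',h)}\frac12\sum_{a\in\F_2^r}\big|\mu(V\cap\{a_{\ell+1}=a\})-2^{-r}\mu(V)\big| .
\end{equation}
Call $(y',h)$ \emph{informed} if $|\E[1_V(-1)^{\eta\cdot a_{\ell+1}}]|\ge2\tau$ for some $\eta\ne0$. If it is not informed, Fourier inversion bounds each absolute value in \eqref{eq:tv} by $2\tau$. All such values together contribute at most $P2^r\tau\le1/P$. An informed value contributes at most $\mu(V)$. Hence
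\begin{equation}\label{eq:informed}
\Delta_\ell\le\P[Z_\ell\text{ is informed}]+1/P .
\end{equation}

Suppose that $(y',h)$ is informed, as witnessed by $\eta$, and write the last address of $h$ as $(e_1,\dots,e_k)$. By \eqref{eq:teacher}, on $V$ we have $\eta\cdot a_{\ell+1}=\xi\cdot z$, where $\xi^i=W_{\ell,i}[e_i]^\top\eta$ for every $i$. Thus $\xi\in\Spec_{2\tau}(V)$.

Let $y$ be the first $j_{\ell-1}$ steps of $y'$, and let $U$ be the set of experts that $y'$ names strictly between steps $j_{\ell-1}$ and $j_\ell$. There are at most $q$ such steps, so $|U|\le qk'=t$. Moreover $y'\in Y(y,U)$, and therefore
\[
e_i\in K^y_{\ell,i}(U)\qquad\text{for all }i\in[k].
\]
So whenever $Z_\ell$ is informed, the address $a_\ell$ is served, in the sense of Lemma~\ref{lem:lookup}, by the maps $K^y_{\ell,1},\dots,K^y_{\ell,k}$.

For each fixed $y$, at most a $\rho$ fraction of the addresses are served. For $t\ge1$ this follows from Lemmas~\ref{lem:expose} and~\ref{lem:lookup}, with $s=\lceil(L'm')^{1/g}\rceil$, since $k>t(g-1)$. For $t=0$ it follows from Lemma~\ref{lem:expose} alone. The path $y$ is a function of $Z_{\ell-1}$. Comparing $(Z_{\ell-1},a_\ell)$ with $(Z_{\ell-1},a_*)$, we get
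\[
\P[Z_\ell\text{ is informed}]\le\rho+\Delta_{\ell-1}.
\]
With \eqref{eq:informed}, this proves \eqref{eq:rec}. It follows that $\Delta_L\le L\rho+1/(4d)$.

The rounded output $c_{L'+1}\in[-1,1]$ is a function of $Z_L$, and $F$ is a balanced $\pm1$ function of $a_{L+1}$. So $\E[Fc_{L'+1}]\le2\Delta_L$. Let $\bar f=\clip(f')$. Using $|f|\le1$, then $\mu(f\ne F)\le1/d$, and then $|\bar f-c_{L'+1}|\le1/d$, we obtain
\[
\E(f-f')^2\ge\E(f-\bar f)^2\ge\E(F-\bar f)^2-\frac4d\ge1-2\E[Fc_{L'+1}]-\frac6d\ge1-4L\rho-\frac7d .\qedhere
\]
\end{proof}

\section{Proofs of the separations, Theorems~\ref{thm:main}(b), \ref{thm:depth} and \ref{thm:programs}}\label{app:deduce}

It remains to bound the description rate of each class of students and to substitute into Theorem~\ref{thm:general}. We use two simple facts.

First, a union of $2^b$ classes of rate $B$ has rate $B+b$.

Second, define the \emph{wiring} of a network to be all its data except the values of its weights. This includes the layer types, the features that are read, and the shapes, numbers and granularities of the experts. In a network of cost at most $A'$ there are at most $d+A'$ features, each reference to a feature is charged at least one weight, and each layer has at most $A'$ experts. So there are at most $2^{O(A'\log(A'+d))}$ wirings of cost at most $A'$.

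\subsection{Students with finite precision}

\begin{lemma}\label{lem:bits}
The parameter settings of a routed program that reads $B$ bits form a class of description rate $B$.
\end{lemma}
\begin{proof}
If $y$ names more than $k_j$ experts in some layer $j$, then all regions indexed by $Y(y,U)$ are empty. Otherwise these regions are determined by the shared string, the strings of the experts named in $y$, and the strings of the experts in $U$. The first two have at most $B$ bits together, and each string in $U$ has at most $B$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:programs}]
Constants may depend on $L,k,L',k'$. Since $n\le mw$, we have $\log P=O(\log(mwm'd))$. So for large $C$ we have $D\ge18\log P$ and $7/d\le\epsilon/2$. Next, $nD=mwd/(k^2r)$ and $r\le k\log(mw)$. By Lemma~\ref{lem:bits} and $B\ge d$,
\[
\rho=O\Big(\frac{(m')^{1/g}B\log(mw)}{mwd}\Big)=O(c).
\]
Choose $c$ so that $4L\rho\le\epsilon/2$, and apply Theorem~\ref{thm:general}.
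\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
All constants here are universal. Take $k=R=1$ and $M=n=D=d$, so that $w=r=\log d$. By Lemma~\ref{lem:teacher}, the lookup network costs $O(Ld\log d)$.

Let $A'$ be the bound on the student's cost. Each expert has at least $d$ weights, so the students are routed models with $L'=L-1$, $k'=\lceil A'/d\rceil$ and $m'=d^2$. Therefore
\[
\log P\le O(L\log d)+2L(A'/d)\log d\le O(L\log d)+2cd\le d/18
\]
for large $C$ and small $c$. Each wiring defines a routed program that reads $O(pA')$ bits. By Lemma~\ref{lem:bits} and the count of wirings, the whole class has rate $B=O(A'(p+\log d))=O(c\epsilon d^2/L)$.

Since $t=0$, we have $\rho=(2B+d)/d^2$. So $4L\rho+7/d=O(c\epsilon+L/d)$, which is at most $\epsilon$ for suitable $C$ and $c$. Theorem~\ref{thm:general} provides the tables.
\end{proof}

\subsection{Students with real weights}

We use two published results.

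\begin{proposition}[Warren's bound; see \cite{GJ}]\label{prop:warren}
Let $N_0\ge N$ and $\Delta\ge1$. Any $N_0$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(8e\Delta N_0/N)^N$ sign patterns in $\{-,0,+\}^{N_0}$.
\end{proposition}

\begin{proposition}[Haussler \cite{haussler}]\label{prop:haussler}
Consider a class of measurable sets of VC dimension at most $v$ in a probability space. For $0<\delta\le1$, there are at most $e(v+1)(2e/\delta)^v$ sets such that each member of the class differs from one of them on a set of measure at most $\delta$.
\end{proposition}

\begin{lemma}\label{lem:real}
Let $\Lambda\ge1$. The networks with real weights, depth at most $L'$, granularity at most $k'$, at most $m'$ experts per layer, and cost times height at most $\Lambda$ have description rate $O(\Lambda\log(\Lambda+d)\log P)$.
\end{lemma}
\begin{proof}
By the count of wirings, it is enough to treat one wiring, of cost $A'$ and height $H'$. Fix $y$ and $U$. Discard the paths that name selections incompatible with the wiring, since their regions are empty. Let $Y$ be what remains of $Y(y,U)$, and assume that it is nonempty. Let $\phi$ collect the weights of the dense layers, the routers, the experts named in $y$, and the experts in $U$. After padding, $\phi\in\R^N$ with $N=A'(|U|+1)$.

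For $y'\in Y$, the \emph{forced run} on $(x,y')$ evaluates the network on $x$ using the experts named by $y'$. It stops at the last decision of $y'$, so it uses only weights in $\phi$. We have $x\in V_{y'}$ exactly when each router in the forced run selects the set named by $y'$ and, if $|y'|=L'+1$, the output lies in the interval that rounds to $y'_{L'+1}$. This is decided by the signs of at most $(A')^2+2$ differences of scores, or of the output and a constant.

We bound the VC dimension of the sets $\{(x,y'):x\in V_{y'}\}\subseteq\R^d\times Y$, as $\phi$ varies, by the layerwise argument of \cite{BMM}. Take $\nu\ge N$ points $(x,y')$. Fix the signs of all preactivations in the first $j$ layers of their forced runs. Then the preactivations in layer $j+1$ are at most $\nu A'$ fixed polynomials in $\phi$ of degree at most $2H'$. Once the signs in all layers are fixed, the differences above are also fixed polynomials of degree at most $2H'$. Apply Proposition~\ref{prop:warren} at each of these $H'+1$ stages, with $N_0=\nu((A')^2+2)$. If the points are shattered, we get
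\[
2^\nu\le\big(16eH'((A')^2+2)\,\nu/N\big)^{N(H'+1)}\le\big(48e\Lambda^3\,\nu/N\big)^{2NH'}.
\]
Hence $\nu/N=O(H'\log(2\Lambda))$, and the VC dimension is $O(\Lambda(|U|+1)\log(2\Lambda))$.

Now apply Proposition~\ref{prop:haussler} to the product of $\mu$ and the uniform measure on $Y$, with $\delta=P^{-4}$. Since $|Y|\le P$, each region is approximated to within $P^{-3}=\tau$. The logarithm of the number of approximating families is $O(\Lambda(|U|+1)\log(2\Lambda)\log P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Implied constants depend only on $L,k,L',k'$. Take $R=1$ and $M=n=D=2^b$. By Lemma~\ref{lem:teacher}, the lookup network has constant height and cost at most $C_1D\log D$, for a constant $C_1\ge k$. Choose the largest $b$ for which this bound is at most $A$. Then $D=\Theta(A/\log A)$ and $d=kD\le A$.

Let $\Lambda=cA^\gamma/(\log A)^4$ with $c\le1$, and take $A$ large enough that $\Lambda\ge1$. Each expert needs at least one router weight, so we may take $m'=\lceil\Lambda\rceil$. Then $\log P=O(\log A)$, and $D\ge18\log P$ for large $A$. By Lemma~\ref{lem:real}, the students have description rate $B=O(\Lambda(\log A)^2)$. Therefore
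\[
\rho=O\Big(\Lambda^{1/g}\,\frac{B+D}{D^2}\Big)=O\Big(\frac{\Lambda^{1+1/g}(\log A)^4}{A^2}+\frac{\Lambda^{1/g}\log A}{A}\Big).
\]
Since $\gamma(1+1/g)=2$, the first term is $O(c)$. The second is at most $(\log A)^{-3}$ if $g=1$, and at most $A^{-1/3}\log A$ if $g\ge2$. Choose $c$ small and then $C$ large, so that $4L\rho+7/d\le\epsilon$ for all $A\ge C$. Theorem~\ref{thm:general} completes the proof.
\end{proof}

\begin{thebibliography}{MNSW98}
\small
\bibitem[ALWZ21]{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 2021.
\bibitem[BMM98]{BMM} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem[BR25]{BR} E.~Boix-Adsera and P.~Rigollet. The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839, 2025.
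\bibitem[CG88]{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 1988.
\bibitem[D+24]{dai} D.~Dai et al. DeepSeekMoE: Towards ultimate expert specialization in mixture-of-experts language models. \emph{ACL}, 2024.
\bibitem[ES16]{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem[F+26]{dag} J.~Feng et al. DAG-MoE: From simple mixture to structural aggregation in Mixture-of-Experts. arXiv:2606.01062, 2026.
\bibitem[GJ95]{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem[Hau95]{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 1995.
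\bibitem[He24]{he} X.~O.~He. Mixture of a million experts. arXiv:2407.04153, 2024.
\bibitem[J+25]{jelassi} S.~Jelassi et al. Mixture of Parrots: Experts improve memorization more than reasoning. \emph{ICLR}, 2025.
\bibitem[K+24]{krajewski} J.~Krajewski et al. Scaling laws for fine-grained mixture of experts. arXiv:2402.07871, 2024.
\bibitem[L+19]{lample} G.~Lample et al. Large memory layers with product keys. \emph{NeurIPS}, 2019.
\bibitem[MNSW98]{MNSW} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 1998.
\bibitem[NW93]{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.
\bibitem[PTW10]{PTW} R.~Panigrahy, K.~Talwar and U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem[SHT24]{SHT} C.~Sanford, D.~Hsu and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.
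\bibitem[S+17]{shazeer} N.~Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[Sie04]{siegel} A.~Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 2004.
\bibitem[STGL26]{su} Y.~Su, H.~Tang, Z.~Gong and Y.~Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.
\bibitem[Tel16]{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[VS20]{vardi} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. \emph{NeurIPS}, 2020.
\bibitem[WE25]{wangE} M.~Wang and W.~E. On the expressive power of mixture-of-experts for structured complex tasks. arXiv preprint, 2025.
\bibitem[W+25]{coe} Z.~Wang et al. Chain-of-Experts: Unlocking the communication power of mixture-of-experts models. arXiv preprint, 2025.
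\bibitem[Yao81]{yao} A.~C.~Yao. Should tables be sorted? \emph{Journal of the ACM}, 1981.
\end{thebibliography}

\end{document}
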